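# Equilibrium Tracking for Contracting Dynamics: A Short Proof by Comparing Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short, self-contained proof of the equilibrium tracking theorem of Davydov, Centorrino, Gokhale, Russo, and Bullo, with the original constants and for arbitrary norms. The theorem bounds the tracking error and the residual of a contracting system driven by a time-varying parameter, and its original proof treats these two quantities by separate methods. We show that the tracking bound is a corollary of the residual bound, applied to the trajectory that starts at equilibrium. The residual bound, in turn, follows from the classical comparison of a trajectory with its own time shift. Neither the vector field nor the equilibrium curve is differentiated.

## I. Introduction

*Problem description and motivation:* A continuous-time algorithm for a time-varying optimization problem is a system $\dot x=F(x,\theta(t))$ whose instantaneous equilibrium $x^\star(\theta(t))$ is the current optimizer. Suppose that $F$ contracts at rate $c$ and is $\ell_\theta$-Lipschitz in $\theta$. Davydov et al. [1, Theorem 2] bound the tracking error $\|x-x^\star(\theta)\|$ and the residual $\|F(x,\theta)\|$ at all times in terms of $\dot\theta$, with asymptotic gains $\ell_\theta/c^2$ and $\ell_\theta/c$. In their applications $F$ involves projections and proximal maps, so both $F$ and $x^\star$ are typically nonsmooth. It is therefore natural to look for a proof that differentiates neither.

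*Literature review:* We refer to [2], [3] for contraction theory. An early tracking bound, stated in terms of the speed of the equilibrium, is [4, Lemma 2]. The proof in [1] estimates this speed. It shows that $x^\star$ is Lipschitz, differentiates the equilibrium curve almost everywhere, and realizes that curve as a solution of an auxiliary forced system. The residual is then handled by a second argument, based on Jacobians and logarithmic norms. Later extensions to observer-based feedback [5, Corollary 9] and to moving sets of equilibria [6, Theorem 4.6] also proceed through the speed of the equilibria and an almost-everywhere differential inequality.

The tools used below are classical. The norm inequality (2) and the use of a time shift to bound a velocity belong to nonlinear semigroup theory; see Kato [7]. Estimate (5) is the incremental input-to-state stability of contracting systems [3, Theorem 3.16], [8], which goes back to Desoer and Haneda [9]. Splitting a solution into a slow solution and a decaying transient is familiar from singular perturbation theory.

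*Contributions:* First, we show that the residual bound of [1, Theorem 2] implies its tracking bound, with no loss in either term. This makes the analysis of the equilibrium curve unnecessary. To our knowledge, this reduction has not been noted before. Second, we replace the Jacobian computation for the residual by the time-shift argument. The whole theorem then rests on one estimate between two trajectories, which we prove from the definition of contractivity by a telescoping sum.

## II. Notation and Preliminaries

*a) Notation:* We fix arbitrary norms $\|\cdot\|$ on $\mathbb R^n$ and $\|\cdot\|_\Theta$ on $\mathbb R^d$. We let $[\![\cdot,\cdot]\!]$ be a weak pairing compatible with $\|\cdot\|$ [8, Definition 15]. We use only that it is subadditive and positively homogeneous in its first argument, that $[\![z,z]\!]=\|z\|^2$, and that $[\![w,z]\!]\le\|w\|\,\|z\|$. For a weighted Euclidean norm, $[\![w,z]\!]=w^\top Pz$.

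*b) Contraction theory:* A continuous map $f:\mathbb R^n\to\mathbb R^n$ is *strongly infinitesimally contracting with rate* $c>0$ if, for all $p,q$,

$$[\![f(p)-f(q),\,p-q]\!]\le-c\|p-q\|^2. \tag{1}$$

Write $z=p-q$ and $w=f(p)-f(q)$. For $h>0$,

$$\|z\|^2\le[\![z-hw,z]\!]+h[\![w,z]\!]\le\|z-hw\|\,\|z\|-ch\|z\|^2 .$$

Hence

$$(1+ch)\|p-q\|\le\big\|p-q-h\big(f(p)-f(q)\big)\big\|\qquad\text{for all }h>0. \tag{2}$$

The triangle inequality, applied to the right-hand side, gives

$$c\|p-q\|\le\|f(p)-f(q)\|. \tag{3}$$

## III. Equilibrium Tracking by Comparison of Trajectories

Let $F:\mathbb R^n\times\mathbb R^d\to\mathbb R^n$ and $\Theta\subseteq\mathbb R^d$. We study

$$\dot x(t)=F(x(t),\theta(t)),\qquad \theta(t)\in\Theta, \tag{4}$$

under the hypotheses of [1]. There are constants $c>0$ and $\ell_\theta\ge0$ such that

- **(A1)** $F(\cdot,\vartheta)$ is strongly infinitesimally contracting with rate $c$ for each $\vartheta\in\Theta$;
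- **(A2)** $\|F(p,\vartheta)-F(p,\vartheta')\|\le\ell_\theta\|\vartheta-\vartheta'\|_\Theta$ for all $p\in\mathbb R^n$ and $\vartheta,\vartheta'\in\Theta$.

Lemma 6 in the Appendix shows that trajectories $x$ and $y$, driven by continuous parameter curves $\theta$ and $\eta$ respectively, satisfy

$$\|x(t)-y(t)\|\le e^{-ct}\|x(0)-y(0)\|+\ell_\theta\int_0^t e^{-c(t-\tau)}\|\theta(\tau)-\eta(\tau)\|_\Theta\,d\tau. \tag{5}$$

The statement in [1] presupposes two standard facts: trajectories exist for all $t\ge0$, and each $F(\cdot,\vartheta)$ has exactly one zero $x^\star(\vartheta)$. For completeness, Lemma 7 proves both.

**Definition 1 (Equilibrium curve).** The *equilibrium curve* of (4) is $t\mapsto x^\star(\theta(t))$.

**Theorem 2 (Equilibrium tracking [1, Theorem 2]).** *Assume (A1) and (A2), let $\theta:\mathbb R_{\ge0}\to\Theta$ be continuously differentiable, and set*

$$I(t):=\int_0^t e^{-c(t-\tau)}\|\dot\theta(\tau)\|_\Theta\,d\tau .$$

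*Every trajectory $x$ of (4) has the following properties.*

*(i) For all $t\ge0$,*

$$\|x(t)-x^\star(\theta(t))\|\le e^{-ct}\|x(0)-x^\star(\theta(0))\|+\frac{\ell_\theta}{c}\,I(t).$$

*(ii) For all $t\ge0$,*

$$\|F(x(t),\theta(t))\|\le e^{-ct}\|F(x(0),\theta(0))\|+\ell_\theta\,I(t).$$

*(iii) Asymptotically,*

$$\begin{aligned}
\limsup_{t\to\infty}\|x(t)-x^\star(\theta(t))\|&\le\frac{\ell_\theta}{c^2}\limsup_{t\to\infty}\|\dot\theta(t)\|_\Theta,\\
\limsup_{t\to\infty}\|F(x(t),\theta(t))\|&\le\frac{\ell_\theta}{c}\limsup_{t\to\infty}\|\dot\theta(t)\|_\Theta .
\end{aligned}$$

*Proof:* We start with item (ii). For $\delta>0$, the shifted curve $x(\cdot+\delta)$ is a trajectory driven by $\theta(\cdot+\delta)$. Apply (5) to $x$ and its shift, divide by $\delta$, and let $\delta\to0^+$. The difference quotients of $\theta$ converge to $\dot\theta$ uniformly on $[0,t]$, so

$$\|\dot x(t)\|\le e^{-ct}\|\dot x(0)\|+\ell_\theta I(t). \tag{6}$$

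Since $\dot x=F(x,\theta)$, this is item (ii).

For item (i), let $y$ be the trajectory of (4) with $y(0)=x^\star(\theta(0))$. Its initial residual is zero. Hence (3) and item (ii), applied to $y$, give

$$c\,\|y(t)-x^\star(\theta(t))\|\le\|F(y(t),\theta(t))\|\le\ell_\theta I(t).$$

By (5) with $\eta=\theta$,

$$\|x(t)-y(t)\|\le e^{-ct}\|x(0)-x^\star(\theta(0))\|.$$

The triangle inequality gives item (i).

For item (iii), note that $I(t)\le e^{-c(t-T)}I(T)+c^{-1}\sup_{\tau\ge T}\|\dot\theta(\tau)\|_\Theta$ whenever $t\ge T$. Insert this into items (i) and (ii), let $t\to\infty$, and then let $T\to\infty$. ∎

The trajectory $y$ is what makes the reduction lossless. Applying (3) and item (ii) to $x$ itself would produce the transient $c^{-1}e^{-ct}\|F(x(0),\theta(0))\|$, which can exceed the transient in item (i) by an arbitrarily large factor. For $y$, this term vanishes.

**Remark 3 (Comparison with the original proof).** Both proofs use incremental input-to-state stability, which is cited in [1] and proved here. The following further steps of [1] are no longer needed:

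- the Lipschitz bound for $x^\star$ [1, Lemma 16];
- Rademacher's theorem and the bound on the derivative of the equilibrium curve [1, Lemma 17];
- the auxiliary system, whose input is defined only almost everywhere;
- the Jacobian and logarithmic norm computation for the residual;
- the Grönwall inequality for Dini derivatives.

The proof above does not even use continuity of $x^\star$. △

**Remark 4 (Nonsmooth vector fields).** The computation for item (ii) in [1] evaluates $D_xF$ and $D_\theta F$ along the trajectory, where (A1) and (A2) do not guarantee that they exist. For example,

$$F(x,\theta)=\theta-x+\max\{0,\theta-x-1\}$$

satisfies the assumptions with $c=1$ and $\ell_\theta=2$. For $\theta(t)=t$, the trajectory $x(t)=t-1$ stays on the kink forever. The Jacobian argument needs a further step, such as smoothing, to cover this case. The time-shift argument covers it directly. △

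**Remark 5 (Feedforward prediction).** The same tools recover the companion result [1, Theorem 3]. Let $F$ be continuously differentiable and satisfy (A1), and let

$$\dot x=F-(D_xF)^{-1}D_\theta F\,\dot\theta .$$

Putting $p=q+\varepsilon v$ in (2), dividing by $\varepsilon$, and letting $\varepsilon\to0^+$ gives $(1+ch)\|v\|\le\|v-hD_xF\,v\|$. In particular, $D_xF$ is invertible. As observed in [1], the residual $z(t)=F(x(t),\theta(t))$ obeys $\dot z=D_xF\,z$. Thus $z$ satisfies inequality (7) below with $g=0$. The summation that follows (7), together with (3), yields

$$c\|x(t)-x^\star(\theta(t))\|\le\|z(t)\|\le e^{-ct}\|z(0)\|.$$

If $F$ is $\ell_x$-Lipschitz in $x$, then also $\|z(0)\|\le\ell_x\|x(0)-x^\star(\theta(0))\|$. △

## IV. Discussion

We have proved the equilibrium tracking theorem by comparing a trajectory with two others: its own time shift, and the trajectory that starts at equilibrium. The argument explains the two factors of $1/c$ in the gain $\ell_\theta/c^2$. One converts the speed of the parameter into the speed of the state, by (6). The other converts the speed of the state into distance from equilibrium, by (3).

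The reduction relies on contraction between all pairs of trajectories. It therefore does not cover the nonisolated equilibria of [6]. Whether a similar reduction is available there, or for norms that depend on the parameter, is left for future work.

## Appendix: Proofs of Auxiliary Results

**Lemma 6 (Comparison of two trajectories).** *Assume (A1) and (A2). Let $\theta,\eta:[0,t]\to\Theta$ be continuous, and let $\dot x=F(x,\theta)$ and $\dot y=F(y,\eta)$ on $[0,t]$. Then (5) holds.*

*Proof:* We may assume $t>0$. By (A1) and (A2), $F$ is jointly continuous on $\mathbb R^n\times\Theta$, so $z:=x-y$ is continuously differentiable. By (A2), $\dot z$ differs from $F(x,\theta)-F(y,\theta)$ by at most $g:=\ell_\theta\|\theta-\eta\|_\Theta$ in norm. Hence (2) gives, for $s\in[0,t]$ and $h>0$,

$$(1+ch)\|z(s)\|\le\|z(s)-h\dot z(s)\|+h\,g(s). \tag{7}$$

Take $h=t/N$ and $s\in\{h,2h,\dots,Nh\}$. Since $\dot z$ is uniformly continuous, $z(s)-h\dot z(s)=z(s-h)+o(h)$ uniformly in $s$. Also $1+ch=e^{ch}+o(h)$, and $z$ is bounded. Multiplying (7) by $e^{c(s-h)}$ therefore yields

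$$e^{cs}\|z(s)\|-e^{c(s-h)}\|z(s-h)\|\le h\,e^{cs}g(s)+o(h),$$

uniformly in $s$. Sum over the $N$ values of $s$. The left-hand side telescopes, and the right-hand side is a Riemann sum plus $o(1)$. Letting $N\to\infty$ gives

$$e^{ct}\|z(t)\|-\|z(0)\|\le\int_0^t e^{cs}g(s)\,ds,$$

which is (5). ∎

The derivation of (6) uses only Lemma 6 and is valid on any interval $[0,T)$ on which a solution exists. We may therefore use (6) in the next proof without circularity.

**Lemma 7 (Trajectories and equilibria).** *Assume (A1) and (A2), and let $\theta$ be continuously differentiable. Then (4) has a unique solution on $\mathbb R_{\ge0}$ from each initial state. Moreover, $F(\cdot,\vartheta)$ has exactly one zero for each $\vartheta\in\Theta$.*

*Proof:* By Peano's theorem, a differential equation in $\mathbb R^n$ with continuous right-hand side has a local solution through each initial point. It is unique by (5). If its maximal interval $[0,T)$ were bounded, then (6) would bound its speed. The solution would then have a limit at $T$, and Peano's theorem would extend it, a contradiction.

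For the constant parameter $\theta\equiv\vartheta$, inequality (6) reads $\|\dot x(t)\|\le e^{-ct}\|\dot x(0)\|$. Hence $x(t)$ converges to a point $p$, and $F(p,\vartheta)=\lim_{t\to\infty}\dot x(t)=0$. This zero is unique by (3). Note that (A2) is not needed for a constant parameter. ∎

**Remark 8 (Restricted state sets).** Suppose that (A1) and (A2) are assumed only on a set $\mathcal X\subseteq\mathbb R^n$ containing the trajectory $x$ and the equilibrium curve. If trajectories starting in $\mathcal X$ exist and remain there, as in the setting of [1], the proof of Theorem 2 is unchanged.

Without this invariance, only the use of $y$ must be replaced. Fix $t$, and put $p=x^\star(\theta(t))$ and

$$L(s)=\int_s^t\|\dot\theta(\tau)\|_\Theta\,d\tau\ \ge\ \|\theta(s)-\theta(t)\|_\Theta .$$

The constant curve $p$ is a trajectory for the constant parameter $\theta(t)$. So (5) and an integration by parts give

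$$\begin{aligned}
\|x(t)-p\|&\le e^{-ct}\|x(0)-p\|+\ell_\theta\int_0^te^{-c(t-s)}L(s)\,ds\\
&=e^{-ct}\Big(\|x(0)-p\|-\frac{\ell_\theta}{c}L(0)\Big)+\frac{\ell_\theta}{c}I(t).
\end{aligned}$$

By (3) and (A2), $c\|p-x^\star(\theta(0))\|\le\|F(p,\theta(0))\|\le\ell_\theta L(0)$. The term in large parentheses is therefore at most $\|x(0)-x^\star(\theta(0))\|$, and item (i) follows. △
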